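# Robot Inspection Planning with Many Cost Metrics: Polylogarithmic Approximation and Hardness for Rooted Min-Max Cycle Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the planning of inspection tours for $k$ robots stationed at $m$ depots when each move has $r$ different costs, such as time and energy under several operating conditions. Each cost is a symmetric metric on the $n$ vertices. The goal is a rooted cycle cover that uses every depot and minimizes the largest cost of any cycle in any metric. Planning with the sum of the metrics can lose a factor of $r$.

We propose two randomized algorithms. The first runs in expected polynomial time and has approximation ratio $O(\log^2 n\,\log\log n\,\log(nr))$. The second runs in expected time $n^{O(\log r)}$ and has ratio $O(\log r\,\log(rm))$, which is $O(\log^2 r)$ for a fixed number of depots. We also show that the exponent 2 cannot be lowered. Unless NP has randomized quasi-polynomial time algorithms, no quasi-polynomial time algorithm has ratio $(\log r)^{2-\epsilon}$, even with one depot and with all metrics defined on a common tree.

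## I. Introduction

A robot that inspects a bridge spends time and battery charge on every move. The two need not be proportional: a vertical member may be quick to cross but costly in energy. Both also depend on wind, temperature and the state of the surface. A plan fixed in advance should therefore be good for several edge weight functions at once.

Lin and La [1] model bridge inspection as a rooted min-max cycle cover problem. They treat time and energy as two alternative edge weights and note that a weighted sum may also be used. We ask what happens when all the weights must be kept small together. With $r$ weights, the sum loses a factor of $r$ in the worst case. Is this loss necessary, and if not, what is the right dependence on $r$?

We prove three results.

- A ratio of $O(\log^2 n\,\log\log n\,\log(nr))$ is achievable in expected polynomial time, for any numbers of robots, depots and metrics (Theorem 1).
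- A ratio of $O(\log r\,\log(rm))$ is achievable in expected time $n^{O(\log r)}$ (Theorem 2).
- A ratio of $(\log r)^{2-\epsilon}$ is not achievable in quasi-polynomial time, even for $m=1$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$ (Theorem 3).

Under this assumption, for a fixed number of depots and quasi-polynomial time, the optimal exponent of $\log r$ is therefore 2. The results are asymptotic. Our constants are large, and for $r=2$ they do not improve on the sum.

Section II reviews earlier work, and Section III states the problem. Sections IV and V develop the algorithms. Section VI treats running time and hardness. The longer proofs are in the appendices.

## II. Related Work

For one metric, constant ratios are known for many min-max cover problems. Even et al. [2] obtained $4+\epsilon$ for tree covers, and Yu and Liu [3] obtained $6+\epsilon$ for rooted cycle covers. Lin and La [1] report $5+\epsilon$, in time exponential in $m$, when every depot must be used. Such algorithms give ratio $O(r)$ for $r$ metrics. We know of no earlier study of min-max cycle cover with an unbounded number of metrics.

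Two special cases are well understood. The first has a single robot. Manthey and Ram [4] gave ratio $2+\epsilon$ for fixed $r$, and the spanning tree rounding of Chekuri et al. [5] yields $O(\log r/\log\log r)$ in general. The second has all metrics defined on a star centered at the only depot. This is vector scheduling [6], which has ratio $O(\log r/\log\log r)$ [7] and is hard within $(\log r)^{1-\epsilon}$ [8]. Theorem 3 shows that our problem is harder than both.

The closest algorithmic work concerns robust paths. Li et al. [9] gave a quasi-polynomial time $O(\log n\log r)$-approximation for the $s$–$t$ path problem with $r$ costs, and Carlson et al. [10] proved nearly matching hardness. That hardness does not transfer directly, since the edge $st$ is an optimal path when every cost is a metric. Bamas et al. [11] extended the approach of [9] to many dynamic programs, including orienteering and tree problems with many budgets. They obtain polylogarithmic factors in quasi-polynomial time and factors of about $n^\epsilon$ in polynomial time. Theorem 1 uses symmetry and the triangle inequality to reach a polylogarithmic factor in polynomial time. Theorem 2 follows the approach of [9], [11], but removes $n$ from both the ratio and the exponent of the running time.

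We also borrow several tools.

- Top-down sampling in a tree is due to Garg et al. [12]. Exponential moment bounds for it appear in [9], [13].
- Our partitions use Seymour's region growing [14], with radii proportional to a distance as in [15]. Passing from one metric to many by duality follows Räcke [16], and the local improvement of a balanced cut follows [17].
- The second algorithm uses midpoint recursion [18], arborescence packing [19], [20], and Bird's cost shares [21]. Attaching missed vertices by a forest appears, for example, in [22].
- The reduction places a two-prover game at every node of a tree, in the spirit of Halperin and Krauthgamer [23]. It uses the symmetry of the coloring game, as do Feige et al. [24].

## III. Model and Formulation

Let $G=(V,E)$ be a complete graph on $n$ vertices. Let $D\subseteq V$ be a set of $m$ depots, $V^-=V\setminus D$ the set of sites, and $k\ge m$ the number of robots. We are given $r\ge2$ rational metrics $w_1,\dots,w_r$ on $V$. Distinct vertices may be at distance zero.

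As in [1], let $\mathcal C^k$ be the set of families of at most $k$ edge-disjoint cycles that cover $V$ and contain exactly one depot each. A cycle may be a lone depot or one edge traversed twice.

> **Rooted Min-Max Cycle Cover with $r$ Metrics**
> $$\text{minimize}_{\mathscr C\in\mathcal C^k}\ \ \max_{C\in\mathscr C}\ \max_{1\le j\le r}\ w_j(C).\tag{1}$$

We denote the optimal value by $\lambda^*$. Different budgets for different metrics are handled by scaling. We write $\rho=\max_jw_j$ and $\sigma=\sum_jw_j$; both are metrics.

*Remark 1.* It suffices to find at most $k$ closed walks that visit all sites, each based at a depot, with at least one at every depot. Shortcutting repeated sites and foreign depots then gives a member of $\mathcal C^k$ and increases no metric. Likewise, we may assume that every site lies on exactly one cycle of an optimal cover, and that $k\le n$.

*Remark 2.* An optimal cover for $\sigma$ is an $r$-approximation for (1), and this is tight. Take a star centered at the depot, with $r$ leaves in each of $r$ colors, and let $k=r$. In $w_j$, the star edges to leaves of color $j$ have length 1 and the others have length 0. Any cover with $r$ leaves per robot is optimal for $\sigma$. Giving each robot one color has value $2r$ in (1), whereas $\lambda^*=2$.

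*Remark 3.* Let $\Delta=\max_v\min_{d\in D}\rho(v,d)$. The case $\Delta=0$ is trivial, and otherwise $2\Delta\le\lambda^*\le2n\Delta$. Each algorithm uses a linear program (LP) that depends on a guess $\lambda$ and is feasible if $\lambda\ge\lambda^*$. We take the least feasible $\lambda\in\{2\Delta,4\Delta,8\Delta,\dots\}$, so that $\lambda\le2\lambda^*$, and scale the metrics so that $\lambda=1$. Let
$$V_d=\{v\in V^-:\rho(d,v)\le1/2\}.$$
A cycle through $d$ with all weights at most 1 stays in $V_d\cup\{d\}$. All distances within this set are at most 1.

## IV. Preliminaries: Key Steps of the Proposed Algorithm

The polynomial time algorithm splits $V_d$ recursively, and each robot enters a random selection of the resulting sets. For concentration, we need the expected cost incurred inside a set, *given that the robot enters it*, to be small in every metric. Steps 1–3 arrange this, and Step 4 performs the sampling.

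### A. Step 1: Construction of a Fractional Cover

For each depot $d$, we use a variable $k_d\ge1$ and variables $x^d_e\ge0$ on the edges within $V_d\cup\{d\}$. For $S\subseteq V_d$, let $y^d(S)$ be the total $x^d$-value of the edges with exactly one end in $S$. We set $y^d(v)=y^d(\{v\})$ for $v\in V_d$, and $y^d(v)=0$ otherwise. Let $L^d_w(S)=\sum_{e\subseteq S}x^d_ew(e)$. The constraints are
$$\sum_dk_d\le k,\qquad y^d(V_d)\le2k_d,\qquad\sum_dy^d(v)=2\quad(v\in V^-),\tag{2}$$
$$y^d(v)\le y^d(S),\qquad L^d_{w_j}(S)\le y^d(S)\qquad(v\in S\subseteq V_d,\ 1\le j\le r).\tag{3}$$

If $\lambda^*\le1$, an optimal cover gives a solution. Indeed, a cycle rooted at $d$ that meets $S$ contributes at least 2 to $y^d(S)$ and at most 1 to $L^d_{w_j}(S)$. The functions $y^d$ and $y^d-L^d_{w_j}$ are submodular, so the LP is solvable in polynomial time [25].

We then round the value of each edge between sites up to a multiple of $n^{-3}$, and add $n^{-2}$ to each edge at $d$. This raises $y^d(S)$ by at least $|S|/n^2$. It raises $L^d_{w_j}(S)$ by at most $|S|/n^2$, and $y^d(v)$ by at most $2/n^2$. Hence (3) still holds, and
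$$y^d(V_d)\le3k_d,\qquad\sum_dy^d(v)\ge2,\qquad y^d(S)>0\quad(S\ne\emptyset).\tag{4}$$

In the remaining steps, we fix a depot $d$ with $V_d\neq\emptyset$ and omit the superscript.

### B. Step 2: Partitioning for One Metric

A *portal* is a probability distribution $\nu$ on $V_d\cup\{d\}$. We identify a vertex with its point mass. Let $w(\nu,\nu')$ be the expected distance between independent draws from $\nu$ and $\nu'$. This extension satisfies the triangle inequality.

Put $\operatorname{rk}S=\lceil\log_2|S|\rceil$, $J=1+\lceil\log_2(1+\operatorname{rk}V)\rceil$ and $\kappa=1000J$. For $v\in S$, let $b_S(v)$ be the $x$-value of the edges from $v$ to vertices outside $S$, so that $y(S)=\sum_{v\in S}b_S(v)$.

A *state* $(S,\nu,t)$ consists of a nonempty set $S\subseteq V_d$, a portal, and an integer *level* $t\ge0$. Its potential is
$$\Phi_w(S,\nu,t)=2\sum_{v\in S}b_S(v)\,w(\nu,v)+\kappa t\,L_w(S).$$
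The potential is linear in $w$. By (3) and Remark 3,
$$\Phi_{w_j}(S,\nu,t)\le(2+\kappa t)\,y(S).\tag{5}$$

Fix $S$, $\nu$ and a metric $w$. Write $g(v)=w(\nu,v)$ and $c_{uv}=x_{uv}\,(g(u)+g(v))$. For $P\subseteq S$, let $\alpha(P)=1+\operatorname{rk}S-\operatorname{rk}P$.

For a partition $\mathcal P$ of $S$, let $\partial\mathcal P$ be the set of edges between different parts. Set $\alpha(e)=\alpha(P)$ if $e$ lies in a part $P$, and $\alpha(e)=1+\operatorname{rk}S$ if $e\in\partial\mathcal P$. We call $\mathcal P$ *good* if

- **(G1)** $w(u,v)\le g(u)/4$ whenever $u$ and $v$ lie in the same part; and
- **(G2)** $c(\partial\mathcal P)\le250J\sum_{e\subseteq S}\alpha(e)\,x_ew(e)$.

**Lemma 1.** *A partition that satisfies (G1), and (G2) with 240 in place of 250, can be found in polynomial time.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *Let $\mathcal P$ be good and $t\ge(1+\operatorname{rk}S)/2$. For each part $P$, let $\nu_P$ be a portal supported on $P$, and let $t_P\le t-\alpha(P)/2$. Then*
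$$\sum_{P\in\mathcal P}\Big(y(P)\,w(\nu,\nu_P)+\Phi_w(P,\nu_P,t_P)\Big)\le\Phi_w(S,\nu,t).\tag{6}$$

*Proof.* For $v\in P$, (G1) gives $w(\nu_P,v)\le g(v)/4$, and hence $w(\nu,\nu_P)\le5g(v)/4$. So the terms on the left of (6) that do not involve $L_w$ sum to at most
$$2\sum_P\sum_{v\in P}b_P(v)g(v)=2\sum_{v\in S}b_S(v)g(v)+2c(\partial\mathcal P).$$
For the other terms, the conditions on the levels and (G2) give
$$\kappa tL_w(S)-\sum_P\kappa t_PL_w(P)\ge\frac\kappa2\sum_{e\subseteq S}\alpha(e)x_ew(e)\ge2c(\partial\mathcal P).\qquad∎$$

### C. Step 3: Partitioning for All Metrics

A *split* of a state $(S,\nu,t)$ is a partition of $S$ together with a state for each part. A distribution over splits is *safe* if (6) holds in expectation for each of $w_1,\dots,w_r$. Let $o_P$ be the first vertex of $P$ in a fixed order. For a singleton $S$, let $\nu_S^*$ be its point mass.

**Lemma 3.** *The following can be computed in deterministic polynomial time.*

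1. *Given $S$ with $|S|\ge2$: a portal $\nu^*_S$ supported on $S$, and a safe distribution for $(S,\nu^*_S,2\operatorname{rk}S)$. Its splits consist of states $(P,o_P,2\operatorname{rk}P+1)$ with $|P|\le|S|/2$.*
2. *Given $S$ and a vertex $o$: a safe distribution for $(S,o,2\operatorname{rk}S+1)$. Its splits consist of states $(P,\nu^*_P,2\operatorname{rk}P)$.*

*Proof.* See Appendix B. ∎

### D. Step 4: Generation of Closed Walks

A *sampling tree* is a finite rooted tree in which each non-root node $c$ has a probability $p_c$. The children of each node are divided into *groups*, each of total probability at most 1.

A *sample* is drawn as follows. Select the root. For each selected node, and independently for each of its groups, select at most one child, choosing $c$ with probability $p_c$.

Given node costs $a(u)\ge0$, let $Y$ be the total cost of a sample. Let $\mu(u)=a(u)+\sum_cp_c\mu(c)$, where $c$ ranges over the children of $u$. This is the expected cost in the subtree of $u$, given that $u$ is selected.

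**Lemma 4.** *Suppose that the height is at most $h$ and that $\mu(u)\le M$ for all $u$. With $\theta=1/(4hM)$,*
$$\mathbb E\,e^{\theta Y}\le e^{2\theta\,\mathbb EY}\qquad\text{and}\qquad\mathbb E\,e^{-\theta Y}\le e^{-\theta\,\mathbb EY/2}.$$

*Proof.* See Appendix C. ∎

The sampling tree of depot $d$ has root $(V_d,d,2\operatorname{rk}V_d+1)$. Consider a node $(S,\nu,t)$ with $t\ge1$, and its safe distribution from Lemma 3. For each split, of probability $q$ say, and each of its parts $P$, we create $n$ children labeled with the state of $P$. Each child forms its own group and has probability
$$\frac{q\,y(P)}{n\,y(S)}.$$
This is at most 1, because $y(P)\le\sum_{v\in P}y(v)\le n\,y(S)$.

Levels decrease strictly along the tree, so its height is at most $h=2\operatorname{rk}V+1$. The leaves have level 0 and are singletons. The *walk* of a sample starts at $d$, visits the sites of the selected level-0 nodes in depth-first order, and returns to $d$.

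## V. The Proposed Algorithms

### A. A Polynomial Time Algorithm

> **Algorithm 1**
> 1. Choose $\lambda$ as in Remark 3. Solve and round the LP of Step 1.
> 2. Set $h=2\operatorname{rk}V+1$, $M=3+\kappa h$ and $N=\lceil24h\ln(4nr)\rceil$.
> 3. Station $\lfloor k_d\rfloor$ robots at each depot $d$. If $V_d\neq\emptyset$, each of them concatenates the walks of $N$ independent samples. The children of a node are computed only when that node is selected.
> 4. If a site is missed, or a walk exceeds $6NM$ in some metric, repeat line 3. Otherwise, shortcut as in Remark 1.

**Theorem 1.** *Algorithm 1 runs in expected polynomial time and returns a member of $\mathcal C^k$ of value $O(\log^2n\,\log\log n\,\log(nr))\,\lambda^*$.*

*Proof.* See Appendix D and Section VI. ∎

### B. An Algorithm Whose Ratio Does Not Depend on $n$

Algorithm 2 describes each cycle by a short walk with small paths attached to it. It samples enough to miss few sites, and then repairs the result. Here $h=1+\lceil\log_2(r^2+2)\rceil$.

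**Step A: Forest.** Using only edges with $\rho\le1$, compute a spanning forest $F^*$ with one depot per tree and minimum $\sigma$-weight. As in [1], this is done by contracting the depots. Let $s(v)$ be the $\sigma$-weight of the edge from site $v$ to its parent.

**Step B: Linear program.** For each depot $d$, build a tree $\mathcal T_d$ whose non-root nodes are labeled by triples $(z_1,z,z_2)$ from $V_d\cup\{d\}$. We call $z$ the *midpoint*. The root has one group of children, labeled by all triples $(d,z,d)$. A node $(z_1,z,z_2)$ of depth less than $h-1$ has two groups, labeled by all $(z_1,z',z)$ and all $(z,z',z_2)$.

Put $a_j(u)=w_j(z_1,z)+w_j(z,z_2)$ for nodes $u$ of depth $h-1$, and $a_j(u)=0$ for the others. Choosing one child per group, from the root down, describes a closed walk from $d$, called the *skeleton*. Its $2^{h-1}-1$ inner vertices are the chosen midpoints. Its $w_j$-weight is the sum of $a_j$ over the chosen nodes.

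Each node $u$ has a variable $f_u\ge0$. If its midpoint $z$ is a site, it also has capacities $x^u\ge0$ on the arcs within $\{v\in V_d:\sigma(z,v)\le1/r\}$ that do not enter $z$. In that case, let $y^u_z=f_u$, and for $v\ne z$ let $y^u_v$ be the capacity entering $v$. All other $x^u$ and $y^u_v$ are zero. Let $y^d_v=\sum_{u\in\mathcal T_d}y^u_v$, and write $u'\preceq u$ if $u'$ is in the subtree of $u$. The constraints are as follows.

- **(L1)** We have $k_d\ge1$ and $\sum_dk_d\le k$. The root of $\mathcal T_d$ has $f$-value $k_d$. The $f$-values in each group sum to that of the parent.
- **(L2)** For $v\ne z$, the $x^u$-capacity leaving $v$ is at most $y^u_v$, and $y^u_v\le f_u$. Moreover, $x^u$ supports a flow of value $y^u_v$ from $z$ to $v$.
- **(L3)** For all $u$, $j$ and $v$,
$$\sum_{u'\preceq u}\big(f_{u'}a_j(u')+w_j\cdot x^{u'}\big)\le2f_u,\qquad\sum_{u'\preceq u}y^{u'}_v\le f_u.$$
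- **(L4)** We have $\sum_dy^d_v\ge1$ for every site, and $\sum_vs(v)\,y^d_v\le rk_d$ for every depot.

**Step C: Sampling.** We use the following known result.

**Fact** ([19], in the polynomial time form of [20]). *Let a digraph with root $z$ have rational capacities $x\ge0$, with in-capacity at least out-capacity at every $v\ne z$. For rational $f>0$, one can find in polynomial time out-trees $T$ rooted at $z$ and weights $\gamma_T\ge0$ summing to $f$, such that*
$$\sum_{T\ni e}\gamma_T\le x_e\ \text{ for each arc }e,\qquad\sum_{T\ni v}\gamma_T=\min\{f,\operatorname{maxflow}(z,v)\}\ \text{ for each }v\ne z.$$

Delete the nodes with $f_u=0$, and give each child $c$ of $u$ probability $f_c/f_u$. At each node whose midpoint $z$ is a site, apply the Fact to $x^u$ and $f_u$.

List each resulting tree $T$ in preorder. Cut this path greedily into at most $1+2\sigma(T)$ vertex-disjoint paths of $\sigma$-weight at most 1, and prefix $z$ to all but the first. Make each path a new leaf below $u$, in its own group, with probability $\gamma_T/f_u$.

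A sample now gives a closed walk: follow the skeleton, and traverse each selected path out and back. Station $\lfloor k_d\rfloor$ robots at $d$. Each concatenates $N=\lceil C_0h\ln(rm)\rceil$ independent samples, where $C_0$ is a large absolute constant.

**Step D: Repair.** We mark some edge traversals as *extra* and give each of them an owning depot.

- If a robot's walk exceeds $48N$ in some metric, all its traversals are extra and are owned by its depot.
- The parent edges in $F^*$ of the missed sites form trees rooted at visited vertices. Splice each doubled tree into a walk through its root. The two traversals of the parent edge of $v$ are extra. They are owned by a depot $d$ with $y^d_v\ge1/m$, fixed in advance.

Let $X_d$ be the total $\sigma$-weight owned by $d$. Repeat the sampling until $X_d\le k_d/(2m)$ for every $d$.

Next, scan each walk and cut it whenever the extra $\sigma$-weight since the previous cut exceeds 1. The last segment stays with its robot. Every other segment has extra weight more than $1/m$ owned by a single depot, and it goes to that depot. Each depot spreads these segments evenly among its robots. A robot travels to each of its segments, traverses it twice, and returns. Finally, shortcut as in Remark 1.

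**Theorem 2.** *Algorithm 2 runs in expected time $n^{O(\log r)}$ and returns a member of $\mathcal C^k$ of value $O(\log r\,\log(rm))\,\lambda^*$.*

*Proof.* See Appendix E and Section VI. ∎

## VI. Complexity of the Algorithms and of the Problem

Throughout, running times omit a factor polynomial in the bit length of the weights. In both algorithms, each round of sampling succeeds with probability at least $1/2$ (Appendices D and E).

- **Algorithm 1.** The sampling trees may have quasi-polynomial size, but only selected nodes are expanded. Consider a selected node with set $S$. By induction, the expected number of its selected descendants at any given depth is at most $\sum_{v\in S}y(v)/y(S)\le n$. So a sample makes at most $(h+1)n$ calls to Lemma 3 in expectation.
- **Algorithm 2.** Each $\mathcal T_d$ has at most $(2n)^h$ nodes. Constraint (L2) can be written with explicit flow variables. The LP therefore has size $n^{O(\log r)}$, and all steps are polynomial in this size.

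Both running times are at most quasi-polynomial in the input size, so the following lower bound applies to both.

**Theorem 3.** *Fix $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, no randomized quasi-polynomial time algorithm approximates (1) within $(\log r)^{2-\epsilon}$. This holds even if $m=1$, $r=n^6$, and all $w_j$ are path metrics of one tree with edge lengths in $\{0,1\}$.*

*Proof.* See Appendix F. ∎

In the reduction, each metric is a random subtree. For a satisfiable instance, every robot meets every such subtree in a single path of length $2h$. Otherwise, some robot's intersection with the subtree behaves like a branching process, and one of the $r$ trials has nearly $h^3$ nodes.

## VII. Conclusion

We studied rooted min-max cycle cover with $r$ simultaneous metrics. A polylogarithmic ratio is achievable in polynomial time. For a fixed number of depots, the factor $r$ lost by summing the metrics can be replaced by $O(\log^2r)$ in quasi-polynomial time, and the exponent 2 is optimal under a standard assumption.

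We do not know whether a ratio polylogarithmic in $r$ alone is achievable in polynomial time. We also do not know whether the dependence on $m$ in Theorem 2 is necessary.

## Appendix A: Proof of Lemma 1

Note that $|g(u)-g(v)|\le w(u,v)\le g(u)+g(v)$. Give the edge $uv$ length $w(u,v)/(g(u)+g(v))$, with $0/0=0$. Let $\ell$ be the resulting shortest path metric on $S$. Then $c_e\ell(e)\le x_ew(e)$.

Consider a path from $u$ of length at most $1/10$, and let $\bar g$ be the maximum of $g$ on it. Its $w$-weight is at most $\bar g/5$. Thus $\bar g\le g(u)+\bar g/5$, and the $w$-weight is at most $g(u)/4$. Hence parts of $\ell$-radius at most $1/20$ satisfy (G1).

Let $\Lambda=\sum_{e\subseteq S}c_e\ell(e)$. If $\Lambda=0$, take the balls of radius zero. Otherwise, we remove balls one at a time.

Let $U$ be the remaining set, pick $z\in U$, and put $B_s=\{v\in U:\ell(z,v)\le s\}$ and $\tau=1/(20J)$. The function $\alpha(B_s)$ is nonincreasing, with values in $[1,2^J)$. So some $i\in\{0,\dots,J-1\}$ satisfies
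$$A:=\alpha(B_{i\tau})\le2\alpha(B_{(i+1)\tau}).$$

Define
$$\varphi(s)=\Lambda4^{-A}+\int_0^sc(B_{s'},U\setminus B_{s'})\,ds'.$$
An edge $e$ contributes at most $c_e\ell(e)$ to the integral, and contributes only if it meets $B_s$. Thus $\Lambda4^{-A}\le\varphi\le2\Lambda$, and $\ln\varphi$ grows by less than $3A$ on $[i\tau,(i+1)\tau]$. At some $s$ in this interval, $\varphi'(s)\le3A\varphi(s)/\tau$.

The ball $B=B_s$ has $\alpha(B)\le A\le2\alpha(B)$, so
$$c(B,U\setminus B)\le120J\,\alpha(B)\Big(\Lambda4^{-\alpha(B)}+\sum_{e\subseteq U,\ e\cap B\ne\emptyset}c_e\ell(e)\Big).\tag{7}$$
We find a ball satisfying (7) by trying all balls around $z$ of radius at most $1/20$, and remove it from $U$.

Now sum (7) over the removed balls. Since $\alpha(B)4^{-\alpha(B)}\le2^{-\alpha(B)}\le|B|/|S|$, the first terms contribute at most $120J\Lambda$. Each edge $e$ occurs in the inner sum for only one ball $B$, and $\alpha(B)\le\alpha(e)$. Since also $\alpha(e)\ge1$, we obtain
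$$c(\partial\mathcal P)\le240J\sum_e\alpha(e)c_e\ell(e)\le240J\sum_e\alpha(e)x_ew(e).\qquad∎$$

## Appendix B: Proof of Lemma 3

In both parts of the lemma, a partition of the required form determines a split. Its levels satisfy the conditions of Lemma 2. For part 1, this uses $\operatorname{rk}P\le\operatorname{rk}S-1$.

Let $\xi_j(\mathcal P)$ be the left side of (6) minus the right side, for $w=w_j$. Suppose that an oracle, given $\beta\ge0$, returns a partition of the required form that is good for $w=\sum_j\beta_jw_j$. By Lemma 2 and linearity, $\beta\cdot\xi(\mathcal P)\le0$. The oracle therefore separates every $\beta\ge0$ from the polyhedron
$$\{\beta\ge0:\ \beta\cdot\xi(\mathcal P)\ge1\text{ for all }\mathcal P\text{ of the required form}\}.$$

With the portals constructed below, the vectors $\xi(\mathcal P)$ have polynomial bit length. So the ellipsoid method [25] finds polynomially many partitions whose constraints already have no solution $\beta\ge0$. By Farkas' lemma, a convex combination of their vectors $\xi(\mathcal P)$ is nonpositive. This is a safe distribution, and we find it by linear programming. It remains to supply the oracles.

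**Part 1.** We maintain a partition $\mathcal Q$ of $S$ into sets of size at most $|S|/2$, starting from singletons. Let $F=\partial\mathcal Q$. Let $\nu$ be the distribution of a random end of an edge of $F$, where the edge is chosen with probability proportional to $x_e$. If $x(F)=0$, let $\nu=o_S$. Run the ellipsoid method with this portal.

Given $w$, the oracle first examines the polynomially many sets
$$A_{q,s}=\{v\in S:w(q,v)>s\},\qquad q\in S,\ s\ge0,$$
that have size at most $|S|/2$. For each such set $A$, it tests whether replacing $\mathcal Q$ by $\{A\}\cup\{Q\setminus A:Q\in\mathcal Q\}$ lowers $x(F)$. If so, we make the replacement and restart the ellipsoid method. There are $O(n^4)$ restarts, because $x(F)=O(n)$ is a multiple of $n^{-3}$.

Suppose that no replacement helps. For each examined $A$, the edges of $F$ that meet $A$ then have value at most $x(A,S\setminus A)$. Hence
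$$x(F)\,\nu(A)\le x(A,S\setminus A).\tag{8}$$

Compute $\mathcal P$ by Lemma 1. If all parts have size at most $|S|/2$, return it. Otherwise, let $q$ belong to the large part. By (G1), inequality (8) applies to $A_{q,s}$ for all $s\ge g(q)/4$. Since $\int_0^\infty\nu(A_{q,s})\,ds=g(q)$, integrating over these $s$ gives
$$\tfrac34\,g(q)\,x(F)\le\sum_{uv\subseteq S}x_{uv}\,|w(q,u)-w(q,v)|\le L_w(S).$$
Therefore
$$c(F)=2x(F)\,w(\nu,\nu)\le4x(F)\,g(q)\le6L_w(S).$$

Return the common refinement of $\mathcal P$ and $\mathcal Q$. Its parts have size at most $|S|/2$. Refining preserves (G1), does not decrease any $\alpha(e)$, and adds at most $c(F)$ to the cut. As $240J+6\le250J$, the refinement is good. We let $\nu_S^*$ be the portal of the final run.

**Part 2.** The oracle is Lemma 1. To evaluate $\xi(\mathcal P)$, it computes $\nu^*_P$ for each non-singleton part by part 1. Part 1 makes no recursive calls, so the total time is polynomial. ∎

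## Appendix C: Proof of Lemma 4

Let $Y_u$ be the cost in the subtree of $u$, given that $u$ is selected, and let $\eta=1/(2h)$. We claim that, if this subtree has height at most $i\le h$, then
$$\mathbb E\,e^{\pm\theta Y_u}\le\exp\big(\pm(1\pm\eta)^i\theta\mu(u)\big),$$
with the same sign throughout. The case $i=0$ is immediate.

For the induction step, put $z_c=\pm(1\pm\eta)^{i-1}\theta\mu(c)$ for each child $c$. Since $(1+\eta)^h\le2$, we have $|z_c|\le\eta$. Hence $e^{z_c}-1\le z_c+z_c^2\le(1\pm\eta)z_c$. By independence of the groups $\Gamma$,
$$\mathbb E\,e^{\pm\theta Y_u}\le e^{\pm\theta a(u)}\prod_\Gamma\Big(1+\sum_{c\in\Gamma}p_c(e^{z_c}-1)\Big)\le\exp\Big(\pm\theta a(u)+(1\pm\eta)\sum_cp_cz_c\Big).$$
This proves the claim. The lemma follows from $(1+\eta)^h\le2$ and $(1-\eta)^h\ge1/2$. ∎

## Appendix D: Proof of Theorem 1

Every depot receives a robot, and at most $k\le n$ robots are used. We show that line 3 succeeds with probability at least $1/2$.

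**Weights.** Fix $j$. Give each non-root node the cost $w_j(\nu,\nu')\le1$, where $\nu'$ is its portal and $\nu$ is that of its parent. The root has cost zero. By the triangle inequality along a depth-first traversal, the walk of a sample has $w_j$-weight at most $2Y$.

By induction from the leaves, safety gives
$$\mu(u)\le a(u)+\Phi_{w_j}(S,\nu,t)/y(S)$$
for every node $u$ with state $(S,\nu,t)$. By (5), $\mu(u)\le M$.

By Lemma 4 and Markov's inequality, the total cost of $N$ samples exceeds $3NM$ with probability at most $e^{-N/(4h)}\le1/(4nr)$. A union bound over robots and metrics shows that all weights are at most $6NM$ with probability at least $3/4$.

**Coverage.** Fix a site $v$. Give cost 1 to the level-0 nodes with set $\{v\}$, and cost 0 to all other nodes. By induction, a node with set $S$ has $\mu=y(v)/y(S)$ if $v\in S$, and $\mu=0$ otherwise. By (3), $\mu\le1$.

By (4) and $\lfloor k_d\rfloor\ge k_d/2$, the expected total cost of all samples is
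$$N\sum_{d:\,v\in V_d}\lfloor k_d\rfloor\,\frac{y^d(v)}{y^d(V_d)}\ge\frac N3.$$
Apply the second bound of Lemma 4 with $\theta=1/(4h)$. The site is missed with probability at most $e^{-N/(24h)}\le1/(4n)$. So all sites are visited with probability at least $3/4$.

The returned cover has value at most $6NM\lambda\le12NM\lambda^*$. Here $N=O(\log n\log(nr))$ and $M=O(\log n\log\log n)$. ∎

## Appendix E: Proof of Theorem 2

**Feasibility.** Suppose $\lambda^*\le1$, and let $C$ be an optimal cycle rooted at $d$. Since $\sigma(C)\le r$, its sequence of sites can be cut greedily into at most $r^2+1\le2^{h-1}-1$ paths of $\sigma$-weight at most $1/r$. Their first vertices, padded with copies of $d$, form a skeleton. In each metric, the skeleton weighs at most 1, and the paths together weigh at most 1.

Let $f_u$ count the cycles whose skeleton uses $u$. Let $x^u$ be the sum of their paths that start at the midpoint of $u$. Then (L1)–(L3) and the first part of (L4) hold.

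For the second part of (L4), remove from $F^*$ the parent edges of the sites of $C$, and add the edges of $C$. Every site is still connected to a depot by edges with $\rho\le1$. Minimality of $F^*$ gives $\sum_{v\in C\cap V^-}s(v)\le\sigma(C)\le r$.

**The samples.** The sampling trees have height at most $h$. Fix $j$. Give the original nodes cost $a_j$, and give each new leaf the $w_j$-weight of its path, which is at most 2.

The paths made from a tree $T$ have total $w_j$-weight at most $2w_j(T)+2\sigma(T)/r$, because each prefixed edge weighs at most $1/r$. For an original node $u$, it follows that
$$\mu(u)\le\frac1{f_u}\sum_{u'\preceq u}\Big(f_{u'}a_j(u')+2w_j\cdot x^{u'}+\frac2r\sum_iw_i\cdot x^{u'}\Big)\le8,$$
where the last step uses (L3).

Let $Z$ be the maximum, over $j$, of the total cost of a robot's $N$ samples. Its walk weighs at most $2Z$ in each metric. With $\theta=1/(32h)$, Lemma 4 gives $\mathbb E\,e^{\theta Z}\le re^{16\theta N}$. Since $24N\ge1/\theta$, we have $Z\le24Ne^{\theta(Z-24N)}$ whenever $Z>24N$. The expected $\sigma$-weight marked extra because this walk exceeds $48N$ is therefore at most
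$$2r\,\mathbb E\big[Z\,\mathbf 1_{Z>24N}\big]\le48Nr^2e^{-N/(4h)}.$$

Next, fix a site $v$. Give cost 1 to the nodes with midpoint $v$, and to the new leaves whose path contains $v$ other than as its first vertex. By (L2), the trees at $u$ that contain $v$ have total weight $y^u_v$. Thus $\mu(u)=\sum_{u'\preceq u}y^{u'}_v/f_u\le1$ at original nodes, and $\mu\le1$ at new leaves.

By (L4), the expected total cost of all samples is at least $N/2$. By Lemma 4, $v$ is missed with probability at most $e^{-N/(16h)}$.

**The repair.** By (L4), the sites with $y^d_v\ge1/m$ have $\sum s(v)\le mrk_d$. Since $h=O(\log r)$ and $rm\ge2$, a large enough $C_0$ gives
$$\mathbb EX_d\le k_d\Big(48Nr^2e^{-N/(4h)}+2mr\,e^{-N/(16h)}\Big)\le\frac{k_d}{4m^2}.$$
By Markov's inequality and a union bound, all depots have $X_d\le k_d/(2m)$ with probability at least $1/2$.

In that event, depot $d$ receives at most $mX_d\le\lfloor k_d\rfloor$ segments. So each robot has at most two segments. Its own last segment ends at its depot. A received segment contains a traversal owned by $d$, and hence a vertex of $V_d\cup\{d\}$.

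Every traversal has $\rho\le1$. In each metric, a segment therefore has extra weight at most 2 and other weight at most $48N$. Each final walk weighs at most
$$4(48N+2)+1=O(\log r\,\log(rm)).\qquad∎$$

## Appendix F: Proof of Theorem 3

The notation of this appendix is independent of Sections IV and V.

### 1) Random tests

By Petrank [26], there is $\gamma>0$ for which the following is NP-hard: decide whether a graph $H$ is 3-colorable (YES), or every 3-coloring leaves at least a $\gamma$ fraction of its edges $E_H$ monochromatic (NO).

Consider the following game. One prover receives a uniform edge and colors its ends with distinct colors. The other receives a uniform end of that edge and colors it. They win if they agree. In the NO case, the value of the game is at most $1-\gamma/2$. By Raz's theorem [27], its $t$-fold parallel repetition has value $\delta\le2^{-\Omega(t)}$.

Let $\Omega$ be the set of pairs $(e,a)$, where $e\in E_H^t$ and $a$ is one of the $6^t$ answers to $e$. A random *test* $f\subseteq\Omega$ is formed as follows. Draw the questions $(e,v)$ of the repeated game. Draw $e'$ independently from the law of $e$ given $v$. Draw a uniform subset $R$ of $\{1,2,3\}^t$. Writing $a|_v$ for the colors that $a$ gives to $v$, set
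$$f=\{(e,a):a|_v\in R\}\ \cup\ \{(e',a'):a'|_v\notin R\}.$$
The two sets are disjoint. Let $\beta=|E_H|^{-t}$. Tests have three properties.

**(T1)** Each element of $\Omega$ lies in $f$ with probability $\beta$. For each $e$, the test consists of all pairs with question $e$ with probability at least $\beta^2$. Both statements follow directly from the definition.

**(T2)** In the YES case, $\Omega$ can be partitioned into $6^t$ classes, each of which meets every test exactly once.

To see this, fix a proper coloring of $H$. A class consists of the answers obtained by applying a fixed permutation of the colors in each coordinate. Its answers to $e$ and $e'$ agree on $v$, so exactly one of the two membership conditions holds.

**(T3)** In the NO case, let $g\ge0$ be a function on $\Omega$ with $G(e):=\sum_ag(e,a)\le B$ for all $e$. Put $\bar g=\mathbb E\sum_{c\in f}g(c)=\mathbb E\,G(e)$. Then, summing over ordered pairs,
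$$\mathbb E\sum_{c\ne c'\in f}g(c)g(c')\ge\tfrac12\big(\bar g^2-\delta B^2\big).$$

To prove this, note that a pair with $a|_v\ne a'|_v$ falls into the two respective sets with probability $1/4$, and is then counted twice. So the left side is at least $\frac12(\mathbb E\,G(e)G(e')-W)$, where
$$W=\mathbb E\sum_{a|_v=a'|_v}g(e,a)\,g(e',a').$$
Conditional independence given $v$ yields $\mathbb E\,G(e)G(e')\ge\bar g^2$. Now let the first prover answer each $a$ with probability at least $g(e,a)/B$. Let the second draw $e'$, choose $a'$ in the same way, and answer $a'|_v$. They win with probability at least $W/B^2$. Hence $W\le\delta B^2$.

### 2) The instance

For a large integer $h$, put
$$K=\lceil9\log_2h\rceil+3,\qquad b=\lfloor h/K\rfloor,\qquad T=\lfloor b^3/64\rfloor\le h^3.$$
Choose $t=O(\log h)$ so that $\delta T^4\le1$ in the NO case.

The vertices are the words over $\Omega$ of length at most $2h$, arranged in the prefix tree. The empty word is the only depot, and $k=6^{2ht}$. Note that $n\ge|\Omega|^{2h}\ge\max\{\beta^{-2h},2^h\}$.

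Draw an independent test $f_u$ for each non-leaf word $u$. Let $\mathcal A$ be the random subtree that contains the root and, with each non-leaf word $u$, the children $uc$ for $c\in f_u$. Give length 1 to the edges of $\mathcal A$ and length 0 to the other tree edges. The metrics $w_1,\dots,w_r$ are $r=n^6$ independent copies of the resulting path metric.

In the YES case, assign one robot to each sequence $(I_1,\dots,I_{2h})$ of classes from (T2). It tours the subtree of words whose $i$-th letter lies in $I_i$ for all $i$. These subtrees cover all words, and each meets every $\mathcal A$ in a single path of length $2h$. Hence $\lambda^*\le4h$.

### 3) The NO case

**Lemma 5.** *In the NO case, for all large $h$, every subtree $U$ that contains the root and at least $\beta^{-2h}$ words of length $2h$ satisfies $\Pr[\,|U\cap\mathcal A|\ge T\,]\ge n^{-5}$.*

*Proof.* Suppose not. Let $\pi_u=\Pr[u\in\mathcal A]=\beta^{|u|}\ge1/n$. Write $\Pr_u$ and $\mathbb E_u$ for conditioning on $u\in\mathcal A$. Let $Y_u$ count the words of $U\cap\mathcal A$ in the subtree of $u$. For every $u\in U$, our assumption gives
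$$\Pr\nolimits_u[Y_u\ge T]<n^{-4},\qquad\text{and hence}\qquad\mathbb E_uY_u\le T.\tag{9}$$
By (T1) and (9), each $u\in U$ has fewer than $T$ children in $U$ with any given question $e$. These bounds persist when $U$ shrinks.

*Pruning.* Let $m_u\le T$ be the $\mathbb E_u$-expected number of words of length $2h$ in $U\cap\mathcal A$ in the subtree of $u$. Initially, the root has $m_u\ge1$.

While some $u\in U$ has $m_u<1/(2T)$, delete its subtree and update the values. A deletion lowers the value at the root by less than $\pi_u/(2T)$. Since $\sum_{u\in U}\pi_u\le T$ by (9), the root is never deleted. We may thus assume that $m_u\ge1/(2T)$ for all $u\in U$.

Because every descendant has value at most $T$, each level of the subtree of $u$ now contains at least $1/(2T^2)$ words of $U\cap\mathcal A$ in $\mathbb E_u$-expectation.

*Growth below one word.* Fix $u\in U$ with $|u|\le h$. Divide the first $Kb$ levels of its subtree into $K$ blocks of $b$ consecutive levels. Let $B_i$ be the $\mathbb E_u$-expected number of words of $U\cap\mathcal A$ in block $i$. Then $1/(2T^2)\le B_i\le T$. Since $2^{K-1}>2T^3$, some $i$ has $B_{i+1}\ge B_i/2$. Let $X$ count the words of $U\cap\mathcal A$ in block $i+1$.

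Consider $z\in U$ in block $i$. For $c\in\Omega$, let $g_z(c)$ be the expected contribution to $X$ of the subtree of $zc$, given $zc\in\mathcal A$. This is at most $T$, and it is zero if $zc\notin U$. So (T3) applies with $B=T^2$.

The number of pairs is therefore bounded from below: given $z\in\mathcal A$, the expected number of ordered pairs of counted words with lowest common ancestor $z$ is at least $(\bar g_z^2-1)/2$.

Put $p_z=\pi_z/\pi_u$. Then $\sum_zp_z=B_i$. Also $\sum_zp_z\bar g_z=bB_{i+1}$, since each counted word has $b$ ancestors in block $i$. By the Cauchy–Schwarz inequality,
$$\mathbb E_uX^2\ge\frac12\Big(\frac{b^2B_{i+1}^2}{B_i}-B_i\Big)\ge\Big(\frac{b^2}4-1\Big)B_{i+1}.$$
On the other hand, (9) gives
$$\mathbb E_uX^2\le\frac{b^2}8B_{i+1}+T^2\Pr\nolimits_u[X\ge b^2/8]+n^{-2}.$$
For large $h$, we have $b\ge7$ and $n\ge T$. Together with $B_{i+1}\ge1/(2T^2)$, the two bounds imply
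$$\Pr\nolimits_u[X\ge b^2/8]\ge T^{-4}.\tag{10}$$

*Two stages of growth.* Apply (10) at the root. Since a block has $b$ levels, there is a fixed level $l<h$ that contains at least $s=\lceil b/8\rceil$ words of $U\cap\mathcal A$ with probability at least $T^{-4}/b$.

Condition on the tests at words shorter than $l$, and apply (10) to $s$ of these words. Their subtrees are disjoint and independent. If all $s$ events occur, then $|U\cap\mathcal A|\ge sb^2/8\ge T$. Using $s+1\le h/(72\log_2h)+2$, we get, for large $h$,
$$\Pr[\,|U\cap\mathcal A|\ge T\,]\ge\frac{T^{-4(s+1)}}b\ge2^{-h/6}h^{-25}\ge\frac1n.$$
This contradicts our assumption. ∎

There are at most $2^n$ subtrees $U$ as in Lemma 5. Except with probability $2^n(1-n^{-5})^{n^6}\le(2/e)^n$, each of them meets one of the $r$ random subtrees in at least $T$ words.

In any cover, some robot visits at least $|\Omega|^{2h}/k=\beta^{-2h}$ words of length $2h$. Their prefixes form such a subtree $U$. In a path metric of the tree, the robot's cycle pays for every edge of $U$ at least twice. Hence $\lambda^*\ge2(T-1)$.

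### 4) The gap

The ratio between the two cases is $(T-1)/(2h)=\Omega(h^2/\log^3h)$. We may assume $\epsilon<1$. Take $h=\lceil(\log|E_H|)^{c}\rceil$ for a constant $c>2/\epsilon$. Then
$$\log r=6\log n=O(ht\log|E_H|)=O(h^{1+1/c}\log h).$$
So the instance has quasi-polynomial size. Since $(1+1/c)(2-\epsilon)<2$, the gap exceeds $(\log r)^{2-\epsilon}$ for all large $H$. An algorithm as in the theorem would therefore decide an NP-hard problem in randomized quasi-polynomial time. ∎
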